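# How Much Throughput Does One-against-One Voting Keep? Sharp Guarantees and Better Weights for SVM Link Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A MIMO-OFDM link can select its rate by training a reward-weighted support vector machine (SVM) for each pair of rates and letting the machines vote. We ask how much of the optimal throughput this method keeps when the training data are unlimited. We show that it is not consistent, whatever the weights. When the rate table and the label distribution are log-concave, however, the winner of the vote has a simple description, even though the votes may form cycles. The usual weights then guarantee exactly $1/2$ of the optimal throughput, $2/3$ if the table is also convex, and $e^{-1/e}$ if the rates are $1,2,\dots,K$. No other decoding of their votes improves these constants. We then give new weights, at no extra cost, that guarantee $2(\sqrt2-1)\approx0.828$ on every log-concave table. No weights can guarantee $0.93$.

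## I. Introduction

Adaptive modulation and coding (AMC) chooses a modulation and coding scheme (MCS) from measurements of the channel. In MIMO-OFDM systems the best choice is hard to model, which makes it attractive to learn it from data [1], [2]. The two kinds of mistakes have different costs. An MCS that is too slow still delivers its own rate, while one that is too fast misses the reliability target and delivers nothing.

Yun and Caramanis [1] build this asymmetry into two multi-class SVMs, of Weston/Watkins and of one-against-one type. They describe both as consistent. Their multi-class consistency proof covers the first, whereas all their simulations use the second. In the one-against-one method each binary machine sees only the samples of its own two labels, with the weights that are optimal for a two-label problem [3], [4]. It is therefore natural to ask what this method converges to, why it performs well, and whether two-label weights are the right ones.

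For the classification error, one-against-one voting is consistent because the limiting votes are transitive [5], [6]. Zhou and Liu [7] use weighted pairwise decompositions as an approximation for general costs. The reductions in [8], [9] have guarantees, but their binary problems include samples of other labels. Methods that combine probability estimates, such as those in [10], [11], use more than one bit from each machine. The AMC reward is also the revenue of a posted price, whose surrogate losses are studied in [12]. The closest result in spirit is that of Biggs [13], who obtains $0.772$ of the optimal revenue under a log-concavity assumption. That result concerns a single regression loss and different data, so its constant is not comparable with ours. We know of no earlier throughput guarantee for the weighted vote.

In this paper we identify the label that the vote elects and find its exact worst-case throughput. The analysis shows that the two-label weights are too conservative when the growth of the rates slows down along the table. Extrapolating the local growth gives weights whose guarantee exceeds that of every decoder of the original votes.

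Section II sets up the model and gives an example. Section III contains the impossibility results, the analysis of the vote and the new weights. Section IV applies them to IEEE 802.11n, and Section V concludes.

## II. AMC by One-against-One Voting

### A. System Model

*1) Rewards:* There are $K$ schemes with rates $0<R_1<\dots<R_K$, and we write $\rho_i=R_{i+1}/R_i$. The label of a channel is the fastest scheme that meets the reliability target. As in [1], choosing $j$ when the label is $i$ earns $r_{ij}=R_j$ if $j\le i$, and zero otherwise.

Fix a feature vector $x$, and let $p_i$ be the conditional probability of label $i$. The throughput of scheme $j$ and the optimal throughput are

$$T_j=R_jS_j,\qquad T^*=\max_jT_j,\qquad\text{where } S_j=\sum_{i\ge j}p_i. \tag{1}$$

Only ratios will matter, so we often leave $p$ unnormalized. We put $p_i=0$ for $i>K$.

*2) Votes:* For $i<j$, a binary SVM is trained on the samples labeled $i$ or $j$. Let $W_{ij}>0$ be the weight of label $j$ divided by that of label $i$. The minimizer of the expected weighted hinge loss votes as follows [4], [1, Lemma 1]:

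$$j\text{ beats }i\iff W_{ij}\,p_j>p_i. \tag{2}$$

Otherwise $i$ beats $j$; the case of equality is a convention. We call the collection of votes the *tournament*. The weights of [1], which we call the *reward weights*, are

$$W_{ij}=\frac{r_{jj}-r_{ji}}{r_{ii}-r_{ij}}=\frac{R_j}{R_i}-1. \tag{3}$$

A *pairwise rule* consists of weights and a *decoder*, which is any map from tournaments to labels. The *vote decoder* returns a label with the most wins. Among several such labels it takes the slowest one that is beaten by no faster label, or simply the slowest if there is none. (Ties are left unspecified in [1].)

The *guarantee* of a rule is the infimum of $T_{\rm output}/T^*$ over the distributions considered. Since it holds at every $x$, it also holds for the average throughput. It passes in the limit to trained machines whose votes converge in probability to (2); see [14] for the consistency of binary SVMs.

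*3) Log-concavity:* A nonnegative sequence $a$ is *log-concave* if its support is an interval and $a_i^2\ge a_{i-1}a_{i+1}$. For each $t\ge1$, the ratio $a_{i+t}/a_i$ is then nonincreasing in $i$ on the support. Subsequences along arithmetic progressions are again log-concave. If $p$ is log-concave, then $S_i/p_i=\sum_{t\ge0}p_{i+t}/p_i$ is nonincreasing, and hence so is $S_{i+1}/S_i$.

### B. Correct Votes, Wrong Rate: An Example

*Example 1:* Let $R=(1,2,3)$, so that (3) gives $W_{12}=1$, $W_{13}=2$ and $W_{23}=1/2$. If $p=(0.42,0.40,0.18)$, label 1 wins both of its contests, although $T_1=1$ and $T_2=1.16$. If $p=(0.40,0.35,0.25)$, then 1 beats 2, 2 beats 3, and 3 beats 1. Both distributions are log-concave.

In the first case, the machine comparing schemes 1 and 2 never sees the channels of label 3, all of which favor scheme 2. The second case shows that an analysis of the vote must allow for cycles.

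## III. Throughput of the Weighted Vote

We first show that no pairwise rule performs well on all distributions. We then locate the winner for log-concave distributions and bound its throughput.

### A. Limits of Pairwise Rules

Our first result holds for general rewards. Call a rule *consistent* if it returns a label of maximum expected reward for Lebesgue-almost every $p$.

*Theorem 1:* Let $K\ge3$ and $c_{ij}=r_{ii}-r_{ij}>0$ for $i\ne j$. A consistent pairwise rule exists if and only if, for each $i$, the cost $c_{ij}$ is the same for all $j\ne i$. In particular, none exists for the AMC reward.

*Proof:* If $c_{ij}=c_i$, the optimal label maximizes $c_ip_i$, and voting with $W_{ij}=c_j/c_i$ finds it.

Conversely, take a consistent rule, put $W_{ji}=1/W_{ij}$, and define the polytope

$$C_j=\{p:\ W_{jk}p_k\le p_j\text{ for all }k\ne j\}.$$

Let $p\in C_j$ have positive entries and no tied contest. Increasing $p_j$ preserves the tournament and eventually makes $j$ the only optimal label. Both facts persist in a neighborhood, so the decoder returns $j$ on this tournament. Hence $j$ is optimal almost everywhere on $C_j$, and by continuity on all of $C_j$.

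For distinct $i,j,k$, set $p_k=1$, $p_j=W_{jk}$, $p_i=\varepsilon$, and all other entries to zero. For small $\varepsilon\ge0$ this point lies in $C_j\cap C_k$, so $j$ and $k$ have equal expected reward. Comparing the coefficients of $\varepsilon$ gives $c_{ij}=c_{ik}$. ■

*Theorem 2:* For $R_i=i$, every pairwise rule has guarantee at most $8K^{-2/3}$ over all distributions.

*Proof:* Suppose the guarantee is $\gamma>8K^{-2/3}$, and put $L=\lfloor K^{1/3}\rfloor$. Then $4L<\gamma K/2\le K/2$. Call the labels $L+1,\dots,2L$ *low*, and the $n\ge K/2$ labels above $K/2$ *high*.

If a label $i$ beats all others, we can let $p_i\to\infty$ without changing the tournament. The output must therefore lie in $[\gamma i,i]$.

Fix a low $i$. Take $p_i=1$, $p_j=1/W_{ij}$ for high $j$, and zero elsewhere, and let $s$ be the total mass of the high labels. Label $i$ beats all others, so $2L(1+s)\ge\gamma Ks/2\ge4Ls$. Thus $s\le1$, and the Cauchy–Schwarz inequality gives $\sum_{j\text{ high}}W_{ij}\ge n^2$. By averaging, some high $j$ has $\sum_{i\text{ low}}W_{ij}\ge Ln$.

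Now take $p_j=1$, $p_i=(1-\varepsilon)W_{ij}$ for low $i$, and zero elsewhere. Label $j$ beats all others, so the output exceeds $2L$ and earns at most $K$. Label $L+1$ earns at least $(1-\varepsilon)L^2n$. Hence $\gamma\le2/L^2\le8K^{-2/3}$, a contradiction. ■

### B. The Winner of the Vote

For the rest of Section III, $R$ and $p$ are log-concave. Along with (3) we study the *extrapolated weights*

$$W_{ij}=\rho_i^{\,j-i}-1. \tag{4}$$

They agree with (3) on adjacent labels. For distant labels, they replace $R_j$ by the rate that would be reached if the table kept growing by the factor $\rho_i$.

In both cases we write $W_{i,i+t}=G_i(t)-1$, where $G_i(t)$ is $R_{i+t}/R_i$ or $\rho_i^t$. The sequence $G_i$ is increasing and log-concave, with $G_i(0)=1$. Since $\rho_i$ is nonincreasing,

$$G_i(t)\le\rho_i^t,\qquad G_{i-1}(t)\ge G_i(t),\qquad G_{i-1}(t+1)\ge\rho_{i-1}G_i(t). \tag{5}$$

*Theorem 3:* Under (3) or (4), let $v$ be the slowest label that is beaten by no faster label. Then no label has more wins than $v$, and the vote decoder returns $v$.

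*Proof:* Let $I$ be the support of $p$. Every label outside $I$ loses to every label in $I$. Thus $v\in I$, and it suffices to count defeats within $I$. Let $J_i$ be the set of faster labels that beat $i\in I$. We use three properties.

(i) *$J_i$ is an interval.* For $t\ge2$, the inequality of arithmetic and geometric means gives

$$(G_i(t-1)-1)(G_i(t+1)-1)\le\Big(\sqrt{G_i(t-1)G_i(t+1)}-1\Big)^2\le(G_i(t)-1)^2.$$

So $j\mapsto W_{ij}p_j$ is log-concave, and $J_i$ is one of its superlevel sets.

(ii) *If $j\in J_i$ and $i-1\in I$, then $j-1\in J_{i-1}$.* Indeed, $W_{i-1,j-1}\ge W_{ij}$ and $p_{j-1}/p_{i-1}\ge p_j/p_i$.

(iii) *If $j\in J_i$ and $i-1\in I$, then $j\in J_{i-1}$.* With $t=j-i$, we have

$$(\rho_{i-1}p_i/p_{i-1})^t\ge G_i(t)\,p_j/p_i>1.$$

By (5), $W_{i-1,j}\ge\rho_{i-1}W_{ij}$. Therefore $W_{i-1,j}p_j>\rho_{i-1}p_i>p_{i-1}$.

Let $U(i)$ be the number of slower labels that beat $i$. Label $i$ has $U(i)+|J_i|$ defeats, and $v$ has $U(v)$.

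Suppose $i>v$. If $k<v$ beats $v$, then $k+i-v$ beats $i$, by repeated use of (ii). Hence $U(i)\ge U(v)$.

Suppose $i<v$, and choose $j\in J_{v-1}$, so that $j\ge v$. By (ii) and (iii), $J_i$ contains $j-(v-1-i),\dots,j$. Thus $|J_i|\ge v-i$. If $i$ beats a slower label $k\in I$, then $J_k$ contains $i$ and $j$, so by (i) it contains $v$. Every label below $i$ that beats $v$ therefore also beats $i$. It follows that

$$U(v)\le U(i)+v-i\le U(i)+|J_i|.$$

In both cases $v$ has no more defeats than $i$. ■

The tie rule matters. Let $p$ be uniform and $R_i=\rho^i$, with $\rho^t<2<\rho^{t+1}$ and $K>2t$. Then $v=K-t$ and the fastest label each have $t$ defeats, but $T_K/T_v<2/(t+1)$.

### C. Sharp Guarantees

Theorem 4 gives the exact performance of the reward weights, and Theorem 5 improves on it.

*Theorem 4:* With the reward weights (3) and the vote decoder, the guarantee over log-concave $p$ is

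(a) $1/2$ over all log-concave tables;

(b) $2/3$ over all tables that are both convex and log-concave;

(c) $e^{-1/e}\approx0.692$ over the tables $R_i=i$.

In each case $K$ is arbitrary, and no decoder for the weights (3) has a larger guarantee.

*Theorem 5:* With the extrapolated weights (4) and the vote decoder, the guarantee over log-concave $p$ and all log-concave tables is $2(\sqrt2-1)$.

The proofs use three lemmas. The first shows that a scheme slower than $v$ cannot gain much. The second reduces the comparison with any faster scheme to a single step. The third bounds that step by comparison with geometric sequences, a standard device of reliability theory [15].

*Lemma 6:* Under (3) or (4), $T_m\le\frac98T_v$ for all $m<v$.

*Proof:* Labels below $\min I$ earn less than $\min I$, so we may assume $m\in I$. Put $u=v-1$ and $n=v-m$, and let $j=u+t$ be a faster label that beats $u$. Write $Z=p_u/p_j=z^t$. By (2) and (5), $\rho_u^t>1+Z$. With $\xi=n/t$ we obtain

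$$R_v/R_m\ge\rho_u^n\ge(1+Z)^\xi.$$

Log-concavity gives $p_k\ge p_jz^{j-k}$ for $u\le k\le j$, and the reverse inequality for $k\le u$. Hence

$$\frac{S_m}{S_v}\le\frac{1+z+\dots+z^{t+n-1}}{1+z+\dots+z^{t-1}},\qquad \frac{T_m}{T_v}\le h(\xi):=(1+Z)^{-\xi}\,\frac{\int_0^{1+\xi}Z^s\,ds}{\int_0^1Z^s\,ds}.$$

The logarithmic derivative of $\int_0^yZ^sds$ is $1/\int_0^yZ^{-s}ds$, which decreases in $y$. So $\ln h$ is concave. As $h(0)=h(1)=1$, we have $h\le1$ on $[1,\infty)$ and $h\le h(1/2)^2$ on $[0,1]$. Finally, with $b=Z^{1/2}+Z^{-1/2}\ge2$,

$$h(1/2)^2=\frac{(b+1)^2}{b(b+2)}\le\frac98.\qquad■$$

Call $(a_s)_{s\ge0}$ *admissible* if it is log-concave and finitely supported, with $a_0=1$ and $a_1>0$. For such a sequence put

$$\Sigma=\sum_{s\ge1}a_s,\qquad\sigma=\frac{\Sigma}{1+\Sigma}.$$

*Lemma 7:* Let $m=v+n\in I$ with $n\ge1$. There is an admissible sequence with $S_m/S_v\le\sigma$ and

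$$(G_v(sn)-1)\,a_s\le1\quad\text{whenever }a_s>0. \tag{6}$$

*Proof:* For each $k\in\{v,\dots,m-1\}$, consider $a_s=p_{k+sn}/p_k$. This sequence is log-concave and satisfies $a_s\le p_{v+sn}/p_v$. No faster label beats $v$, so (6) holds.

The indices $k+sn$ with $s\ge0$ cover each label from $v$ onward once, and those with $s\ge1$ cover each label from $m$ onward once. Thus $S_m/S_v>0$ is a weighted average of the $n$ values of $\sigma$. We take the sequence with the largest value. ■

*Lemma 8:* Let $a$ be admissible and $r\ge1$. Put $w_s=1+r+\dots+r^{s-1}$ and $\mu=\max_{s\ge1}w_sa_s$.

(a) For some integer $\ell\ge1$, we have $\Sigma\le\mu\kappa_\ell$, where $\kappa_\ell=(1-1/w_{\ell+1})^{-\ell}$.

(b) If $r=1$, then $\mu\ge M(\sigma)$, where $M(z)$ is the maximum of $sz^s$ over integers $s\ge1$.

*Proof:* Put $w_0=0$ and $z_s=w_s/w_{s+1}$, an increasing sequence in $[0,1)$. Let $t$ attain $\mu$, and let $z=\min\{a_t/a_{t-1},\,z_t\}$. The choice of $t$ and log-concavity give

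$$z_{t-1}\le z\le z_t,\qquad a_{t+1}/a_t\le z\le a_t/a_{t-1}.$$

It follows that

$$a_s\le a_tz^{s-t}\quad\text{for all }s\ge0. \tag{7}$$

Summing over $s\ge1$, we get

$$\Sigma\le\mu\,\varphi_t(z),\qquad\varphi_t(z)=\frac1{w_t}\sum_{s\ge1}z^{s-t}=\frac{z^{1-t}}{w_t(1-z)}. \tag{8}$$

The identities $w_{s+1}=w_s+r^s=1+rw_s$ give $\varphi_t(z_t)=\kappa_t$ and, for $t\ge2$, $\varphi_t(z_{t-1})=\kappa_{t-1}$. Each $\varphi_t$ is convex, and $\varphi_1$ is increasing. This proves (a).

Now let $r=1$. On $[z_{t-1},z_t]=[\frac{t-1}t,\frac t{t+1}]$ we have $M(z)=tz^t$. Taking $s=0$ in (7) gives $\mu=ta_t\ge M(z)$, which proves (b) if $z\ge\sigma$.

For the other case, define $\varphi(y)=y/((1-y)M(y))$ on $(0,1)$. On each interval $[z_{s-1},z_s]$ it equals $\varphi_s$, and its logarithmic derivative is $(1-s)/y+1/(1-y)\ge0$. So $\varphi$ is nondecreasing. If $z<\sigma$, then (8) gives $\sigma/(1-\sigma)\le\mu\varphi(\sigma)$, which is (b). ■

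*Proof of Theorem 4:* By Lemma 6, it suffices to bound $T_m/T_v$ for $m=v+n\in I$ with $n\ge1$. Put $A=R_m/R_v$ and take the sequence of Lemma 7, so that $T_m/T_v\le A\sigma$.

(a) Summing $a_{s+1}\le a_1a_s$ over $s\ge0$ gives $\sigma\le a_1$. By (6), $(A-1)a_1\le1$. Hence $A\sigma\le\sigma+1\le2$.

(b) Convexity gives $G_v(sn)-1\ge s(A-1)$. By (6) and Lemma 8(b), $(A-1)M(\sigma)\le1$, so

$$A\sigma\le\sigma+\sigma/M(\sigma).$$

If $\sigma\le1/2$, then $M(\sigma)\ge\sigma$ bounds this by $3/2$. If $1/2\le\sigma<1$, then $M(\sigma)\ge2\sigma^2$ bounds it by $\sigma+1/(2\sigma)\le3/2$.

(c) Here we apply Lemma 8(b) directly to $a_s=p_{v+s}/p_v$, for which $\sigma=S_{v+1}/S_v$. No faster label beats $v$, so $sa_s\le v$, and therefore $M:=M(\sigma)\le v$. Since $S_{i+1}/S_i$ is nonincreasing,

$$\frac{T_m}{T_v}\le\frac{m\sigma^m}{v\sigma^v}.$$

Write $\sigma=e^{-\lambda}$. The function $y\sigma^y$ increases up to $y=1/\lambda$, where it equals $1/(e\lambda)$, and then decreases. If $v\ge1/\lambda$, the ratio is at most 1. Otherwise $M\le v<1/\lambda$ and $M\le1/(e\lambda)$, so

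$$v\sigma^v\ge M\sigma^M\ge e^{-1/e}M\ge e^{-1/e}m\sigma^m.$$

It remains to show that no decoder does better. Let $p_i=q^i$ for $i\ge k$ and $p_i=0$ for $i<k$, where $0<q<1$ satisfies

$$q^t(R_{i+t}-R_i)\le R_i\quad\text{for }k\le i<i+t\le K. \tag{9}$$

The slower label wins every contest within the support, and the tournament is unchanged as $q$ decreases to zero. A decoder with a positive guarantee must therefore return a label at most $k$, and it earns at most $T_k$. For fixed $m>k$, the ratio $T_k/T_m$ tends to $R_k/(R_mq^{m-k})$ as $K\to\infty$. The following choices satisfy (9).

- For (a), take $k=1$, $m=2$, $R_1=1$, and $R_i=2+(i-2)\varepsilon$ for $i\ge2$, with $\varepsilon\in(0,1)$ so small that $q(R_K-1)\le1$. The limit is $1/(2q)$, and we let $q\uparrow1$.
- For (b), take $k=1$, $m=2$, $R_i=2i-1$ and $q<1/2$. The limit is $1/(3q)$, and we let $q\uparrow1/2$.
- For (c), take $q=e^{-1/(ek)}$, so that $tq^t\le k$, and $m=\lceil ek\rceil$. The limit tends to $e^{-1/e}$ as $k\to\infty$. ■

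*Proof of Theorem 5:* Since $8/9>2(\sqrt2-1)$, we again need only consider $m=v+n\in I$. Put $r=\rho_v^n\ge R_m/R_v$ and $\theta=1/r$. The sequence of Lemma 7 satisfies $(r^s-1)a_s\le1$, so $\mu\le1/(r-1)$. By Lemma 8(a) and Bernoulli's inequality, for some $\ell\ge1$,

$$\frac{T_v}{T_m}\ge\frac1r\Big(1+\frac1\Sigma\Big)\ge\theta+\frac{1-\theta}{\kappa_\ell}\ge1-\frac{(1-\theta)\,\ell}{w_{\ell+1}}. \tag{10}$$

We claim that the last fraction is at most $3-2\sqrt2>0.171$. For $\ell=1$, with $y=r-1$, it equals

$$\frac{r-1}{r(r+1)}=\frac1{3+y+2/y}\le3-2\sqrt2.$$

For $\ell\ge2$, the bound $w_{\ell+1}\ge(\ell+1)r^{\ell/2}$ shows that it is at most $\frac{\ell}{\ell+1}(1-\theta)\theta^{\ell/2}$. This is at most $1/6$ for $\ell=2$, at most $\frac3{10}(3/5)^{3/2}<0.14$ for $\ell=3$, and at most $4/27$ for $\ell\ge4$. The claim follows, and (10) gives $T_v/T_m\ge2\sqrt2-2$.

For sharpness, let $R_i=\rho^i$ with $\rho=1+\sqrt2$, and take the log-concave sequence

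$$p_1=1,\qquad p_{1+t}=(\rho-1)^{-1}(\rho+1)^{1-t}\quad(t\ge1).$$

Since $1+\rho+\dots+\rho^{t-1}\le(\rho+1)^{t-1}$, label 1 beats all others. As $K\to\infty$, $T_1/T_2$ tends to $(\rho^2+1)/(\rho^2+\rho)=2(\sqrt2-1)$. ■

Some constant loss remains for every choice of weights.

*Theorem 9:* For $R=(1,2,4)$, every pairwise rule has guarantee below $0.93$ over log-concave $p$.

*Proof:* Suppose a rule guarantees $0.93$. The distributions $(1,a,0)$ with $a>1/W_{12}$ share a tournament, and large $a$ forces the output 2. Hence $2a/(1+a)\ge0.93$ for all these $a$, which gives $1/W_{12}>0.869$. The distributions $(0,1,a)$ give $1/W_{23}>0.869$ in the same way.

If $1/W_{13}\ge0.3$, then $(1,0.869,0.3)$ has the same tournament as $(1,0,0)$. The output is then 1, with ratio $2.169/2.338<0.93$.

If $1/W_{13}<0.3$, then $(1,0.55,0.3)$ and $(1,0.8,0.6)$ have the same cyclic tournament. Their throughput vectors are $(1.85,1.7,1.2)$ and $(2.4,2.8,2.4)$, and no label achieves $0.93$ on both. All the distributions used are log-concave. ■

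## IV. Application to MIMO-OFDM Systems

### A. Rate Tables and Label Distributions

Suppose that the label is obtained by quantizing an effective SNR on a uniform grid in dB. Suppose also that, given the features, this SNR has a log-concave density supported within the range of the grid. Then $p$ is a sampled convolution of the density with the indicator of a cell, so it is log-concave [16].

The Shannon rates on such a grid are convex and log-concave, because $\ln(1+e^s)$ is the integral of the logistic function, which is increasing and log-concave. The second row of TABLE I therefore applies to this model. Unequal grid spacing, or mass accumulating at the extreme labels, can violate the assumption on $p$. We have not tested it on measured channels.

TABLE I. WORST-CASE FRACTION OF OPTIMAL THROUGHPUT FOR LOG-CONCAVE LABELS

| Rate tables | Reward weights, vote or best decoder | Extrapolated weights, vote |
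|---|---|---|
| Log-concave | $0.500$ | $0.828$ |
| Convex and log-concave | $0.667$ | $0.828$ |
| $R_i=i$ | $0.692$ | at least $0.828$ |

### B. IEEE 802.11n

In units of 6.5 Mbps, the single-stream rates used in [1] are $(1,2,3,4,6,8,9,10)$. This table fails to be log-concave at its fourth entry, so we need the following extension.

*Corollary 10:* Let $\tilde R$ be an increasing log-concave table with $R_i\le\tilde R_i\le cR_i$. Voting with the extrapolated weights of $\tilde R$ guarantees at least $2(\sqrt2-1)/c$ on $R$, over log-concave $p$.

*Proof:* Theorem 5 gives $cR_vS_v\ge\tilde R_vS_v\ge2(\sqrt2-1)\max_m\tilde R_mS_m\ge2(\sqrt2-1)T^*$. ■

Replacing the entry 4 by $\sqrt{18}$ gives the nonincreasing ratios

$$(\tilde\rho_1,\dots,\tilde\rho_7)=\big(2,\ \tfrac32,\ \sqrt2,\ \sqrt2,\ \tfrac43,\ \tfrac98,\ \tfrac{10}9\big).$$

Here $c=\sqrt{18}/4$, so the weights $\tilde\rho_i^{\,j-i}-1$ guarantee at least $0.781$ on the true 802.11n table.

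The weights of [1] cannot match this with any decoder. The sequence

$$p=(1000,\,790,\,499,\,315,\,198,\,124,\,77,\,47)$$

is log-concave, and under (3) the slower label wins every contest. The point mass at label 1 has the same tournament, so a decoder with a positive guarantee must return 1. Its guarantee is then at most $T_1/T_2=3050/4100<0.744$. On this distribution the new weights elect label 2, which is optimal.

The change affects only the penalty ratio in each binary problem. The same 28 machines are trained on the same samples.

## V. Conclusions

Weighted one-against-one voting does not maximize throughput, and for general label distributions no weights keep a constant fraction of it. Under log-concavity, the vote elects the slowest scheme that no faster scheme beats. This description yields sharp guarantees for the usual weights. It also shows that weights which are optimal for each pair separately are not optimal for the vote: extrapolating the rates raises the guarantee from $1/2$ to $2(\sqrt2-1)$.

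We have not determined the best guarantee over all weights, which lies between $0.828$ and $0.93$ for log-concave tables. Our analysis also concerns the limiting votes, so the effect of the new weights on finite training sets and on the number of support vectors remains to be studied.

## References

[1] S. Yun and C. Caramanis, "Multiclass support vector machines for adaptation in MIMO-OFDM wireless systems," in *Proc. Allerton Conf.*, 2009.

[2] R. C. Daniels, C. M. Caramanis, and R. W. Heath, Jr., "Adaptation in convolutionally coded MIMO-OFDM wireless systems through supervised learning and SNR ordering," *IEEE Trans. Veh. Technol.*, vol. 59, 2010.

[3] C. Elkan, "The foundations of cost-sensitive learning," in *Proc. IJCAI*, 2001.

[4] Y. Lin, Y. Lee, and G. Wahba, "Support vector machines for classification in nonstandard situations," *Machine Learning*, vol. 46, 2002.

[5] J. H. Friedman, "Another approach to polychotomous classification," Stanford University, Tech. Rep., 1996.

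[6] S. Clémençon and R. Vogel, "A multiclass classification approach to label ranking," arXiv:2002.09420, 2020.

[7] Z.-H. Zhou and X.-Y. Liu, "On multi-class cost-sensitive learning," in *Proc. AAAI*, 2006.

[8] A. Beygelzimer, V. Dani, T. Hayes, J. Langford, and B. Zadrozny, "Error limiting reductions between classification tasks," in *Proc. ICML*, 2005.

[9] H.-T. Lin, "Reduction from cost-sensitive multiclass classification to one-versus-one binary classification," in *Proc. ACML*, 2014, pp. 371–386.

[10] T. Hastie and R. Tibshirani, "Classification by pairwise coupling," *Ann. Statist.*, vol. 26, 1998.

[11] G. Kumoi, "When is product decoding of ECOC MAP-consistent? Pair structure and the n-vs-rest codes," arXiv:2611.33044, 2026.

[12] M. Mohri and A. Muñoz Medina, "Learning theory and algorithms for revenue optimization in second-price auctions with reserve," in *Proc. ICML*, 2014.

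[13] M. Biggs, "Convex surrogate loss functions for contextual pricing with transaction data," arXiv:2202.10944, 2022.

[14] I. Steinwart, "Consistency of support vector machines and other regularized kernel classifiers," *IEEE Trans. Inf. Theory*, vol. 51, no. 1, pp. 128–142, 2005.

[15] R. E. Barlow and F. Proschan, *Mathematical Theory of Reliability*. Wiley, 1965.

[16] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
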